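# The Price of the Horizon: Minimax Regret of Rolling Multi-Step Prediction for Single and Multiple Time Series

Claude

*Autonomous unpublished manuscript*

***Abstract*— The BRIEF forecaster of Jin and Spanos has a regret bound whose $\ln n$ coefficient counts parameters, and it is proposed for multi-step prediction. We determine the order of the best possible coefficient when the next $H$ values of $M$ bounded, otherwise arbitrary series are predicted at each of $n$ rounds. The loss is squared error, the experts are (vector) autoregressions of order $p$ with bounded coefficients, and $M,p,H$ are fixed as $n\to\infty$. For $M\ge2$ the coefficient is $\Theta(M^2pH^2)$, which is $H$ times the parameter count. For a single series, step $h$ scored alone costs $\Theta(ph)$, yet all $H$ steps scored together cost only $\Theta(H(p+H))$. If $H/p\to0$, this last coefficient is $(1+o(1))pH$, so delayed feedback is free to first order. The results on jointly scored steps extend to the inverse correlation weighted error, with a gap equal to the condition number of the correlation matrix.**

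## I. Introduction

Let $y_1,y_2,\dots\in[-1,1]^M$ be an arbitrary sequence, with $y_t=0$ for $t\le0$. At round $t=1,\dots,n$ a forecaster has seen $y_1,\dots,y_{t-1}$ and issues a prediction $\hat Y_t$ of the path $Y_t=(y_t,\dots,y_{t+H-1})\in\mathbb R^{MH}$. An expert is a matrix $\Theta$ that predicts $\Theta^\top x_t$ from the lags $x_t=(y_{t-1},\dots,y_{t-p})\in\mathbb R^{Mp}$. For a weight matrix $W\succeq0$, write $\|z\|_W^2=z^\top Wz$ and

$$L_n(\Theta)=\sum_{t=1}^n\|\Theta^\top x_t-Y_t\|_W^2,\qquad \hat L_n=\sum_{t=1}^n\|\hat Y_t-Y_t\|_W^2 .$$

For a correlation matrix $\Gamma$, the choice $W=\Gamma^{-1}$ is the inverse correlation weighted error (ICWE) of Jin and Spanos [1], without their factor $\frac12$. The **minimax regret** is

$$R_n(B)=\inf_{\text{forecasters}}\ \sup_{y}\Big[\hat L_n-\min_{\|\Theta\|_F\le B}L_n(\Theta)\Big].$$

We study its coefficient $\kappa(W)$ of $\ln n$. Lower bounds on $\kappa$ refer to $\sup_B\liminf_n R_n(B)/\ln n$, and upper bounds to $\sup_B\limsup_n R_n(B)/\ln n$.

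In this normalization, Theorem 4 of [1] has coefficient $M^2pH$, the number of parameters. Its proof treats logarithmic loss and assumes that each target is revealed before the next round. In rolling prediction the paths overlap, and $Y_t$ is complete only $H$ rounds later. We ask how close any forecaster can come to the parameter count. Table I gives the answer.

TABLE I. The coefficient $\kappa$ for unweighted errors.

| Series | Steps scored | Lower bound | Upper bound |
|---|---|---|---|
| $M=1$ | step $H$ only | $pH/128$ | $pH$ |
| $M=1$ | all | $H(p+H)/18$ | $3H(p+H)$ |
| $M\ge2$ | all | $\lfloor M^2/4\rfloor\, pH^2/9$ | $M^2pH^2$ |

For $M=H=1$, the coefficient $p$ is attained by the Vovk–Azoury–Warmuth (VAW) forecaster [2], [3], with the lower bound given by Singer, Kozat and Feder [4]. Delay is usually handled by the round-robin reduction of Weinberger and Ordentlich [5], extended in [6], which multiplies logarithmic regret by the delay. The logarithmic bound of Qiu, Esposito and Zhang [7] for delayed regression has the same product form. For one series, these methods give order $pH^2$. Standard lower bounds for delay repeat one example many times, a freedom the adversary lacks when inputs and targets are windows of the same sequence.

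For stochastic autoregressions, Bhansali [8] and Ing [9], [10] obtained asymptotic expansions of multi-step errors. Qian and Zheng [11] bound the regret for linear Gaussian systems by a polynomial in $H$ and $\ln n$. To our knowledge, the dependence on $p$ and $H$ for individual sequences has not been determined before.

Sections II-A and II-B prove the lower bounds for single and multiple series, and Section II-C matches them. Section III compares the bounds, and Section IV concludes.

## II. Regret of Rolling Prediction

Let $\mathcal F_t$ be the history through time $t$. Suppose we draw a bounded parameter $\theta$ and then a random sequence with $\mathbb E[Y_t\mid\theta,\mathcal F_{t-1}]=\Theta(\theta)^\top x_t$, where $\Theta(\cdot)$ is continuous. For $B$ large enough, comparison with $\Theta(\theta)$ gives

$$R_n(B)\ge\lambda_{\min}(W)\inf_{\text{forecasters}}\sum_{t\le n}\mathbb E\,|\hat Y_t-\Theta(\theta)^\top x_t|^2. \tag{1}$$

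### A. Lower Bounds with Single Time Series

The first lemma is a van Trees argument [12], a tool used for regret in [13]. Here the quantity to be estimated depends on the data.

**Lemma 1:** Let one series $z_t$ take values $\pm1$ with conditional mean $\mu_t=c_t+\theta^\top\xi_t$, where $c_t,\xi_t$ are uniformly bounded functions of the past. Let the other series take finitely many values at each time, with conditional laws given $(\mathcal F_{t-1},z_t)$ free of $\theta$. Put $m_{t,h}=\mathbb E_\theta[z_{t+h-1}\mid\mathcal F_{t-1}]$.

Fix $\sigma>0$, $\Sigma\succ0$ and matrices $J_1,\dots,J_H$. Suppose that for each $\delta\in(0,1)$ there are an integer $l\ge1$ and a ball of parameters on which

- (a) $1-\mu_t^2\ge\sigma^2/(1+\delta)$;
- (b) $(1-\delta)\Sigma\preceq\mathbb E_\theta[\xi_t\xi_t^\top\mid\mathcal F_{t-l}]\preceq(1+\delta)\Sigma$ for $t>l$;
- (c) $|\nabla_\theta m_{t,h}-J_h\xi_t|\le\delta$.

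Then there is a prior on this ball under which all forecasts $\hat z_{t,h}$ satisfy

$$\sum_{t\le n}\mathbb E(\hat z_{t,h}-m_{t,h})^2\ge(I_h-C\delta)\ln n-O(1),\qquad I_h=\sigma^2\|\Sigma^{-1/2}J_h\Sigma^{1/2}\|_F^2,$$

with $C$ independent of $\delta$ and $n$.

*Proof:* Choose a smooth prior $\pi$ with compact support in the ball and finite Fisher information. The gradient of the log joint density through time $t$ is

$$S_t=\nabla\ln\pi(\theta)+\sum_{s\le t}\xi_s\frac{z_s-\mu_s}{1-\mu_s^2}.$$

Its increments are bounded martingale differences, so (a) and (b) give $\mathbb E S_tS_t^\top\preceq(1+\delta)^2t\Sigma/\sigma^2+O(1)I$.

Let $u=\sigma^2\Sigma^{-1}J_h\xi_t/t$. Integration by parts in $\theta$ gives $\mathbb E[(\hat z_{t,h}-m_{t,h})\,u^\top S_{t-1}]=\mathbb E[u^\top\nabla m_{t,h}]$. Hence

$$\mathbb E(\hat z_{t,h}-m_{t,h})^2\ge2\,\mathbb E[u^\top\nabla m_{t,h}]-\mathbb E(u^\top S_{t-1})^2 .$$

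By (b) and (c), the first term is at least $(2I_h-C\delta)/t$. Conditioning on $(\theta,\mathcal F_{t-l})$ gives $\mathbb E(u^\top S_{t-l})^2\le(1+\delta)^3I_h/t+O(t^{-2})$. Replacing $S_{t-l}$ by $S_{t-1}$ changes this by $O(t^{-3/2})$. Now sum over $t$. ∎

**Theorem 1 (Single series, all steps):** For $M=1$,

$$\kappa(W)\ge\lambda_{\min}(W)\max\Big\{\sum_{h=1}^H(p-h+1)_+,\ \frac{H^2}9\Big\}\ge\lambda_{\min}(W)\frac{H(p+H)}{18}.$$

*Proof:* We apply (1) and Lemma 1 to two families of $\pm1$ sequences.

First let $\mu_t=\theta^\top x_t$ with $\theta$ near $0$. As the ball shrinks, the law of $p$ consecutive values given the earlier past tends uniformly to the uniform law. So (a) and (b) hold with $\sigma=1$, $\Sigma=I$ and $l=p+1$. If $F_\theta$ is the companion matrix with first row $\theta^\top$, then $m_{t,h}=\theta^\top F_\theta^{h-1}x_t$. Thus (c) holds with the shift matrix $J_h=F_0^{h-1}$, and $I_h=(p-h+1)_+$.

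Next let $\mu_t=\theta y_{t-1}$ with $\theta$ near $\rho=\sqrt{1-1/H}$. Now $\sigma^2=1/H$, $\Sigma=1$ and $J_h=h\rho^{h-1}$, where $0^0=1$. Since $\rho^{2H-2}\ge1/e$,

$$\sum_{h\le H}\frac{h^2\rho^{2h-2}}H\ge\frac{H^2}{3e}\ge\frac{H^2}9. \tag{2}$$

For the last inequality of the theorem, use the first family when $H\le p$ and the second otherwise. ∎

When only the last step is scored, the adversary can make the shorter steps predictable without penalty. It uses this freedom to make $H$ consecutive errors reinforce each other.

**Theorem 2 (Single series, last step):** For $M=1$ and $W=\operatorname{diag}(0,\dots,0,1)$, we have $\kappa(W)\ge pH/128$.

*Proof:* The conditional mean will track a running estimate of the best expert, as in the adversary for quadratic games in [14].

*Step 1: Construct the noise.* Divide time into blocks of length $H$ and stages of length $N=2H(H+p)$. For $u$ in block $k$ and stage $i$, put

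$$\nu_u=\tfrac12s_k\cos(\omega_iu+\phi_i).$$

Here the $s_k$ are uniform signs, $\omega_i,\phi_i$ are uniform on $[0,2\pi)$, and all are independent. The $\nu_u$ are uncorrelated, with mean $0$ and variance $1/8$. Set $\nu_u=0$ for $u\le0$.

Let $\chi^0_u=(\nu_{u-H},\dots,\nu_{u-H-p+1})$. Let $\tilde\chi_u$ be this vector with the entries from stages before that of $u$ set to zero. The vectors $g_i=\sum_{u\in\text{stage }i}\nu_u\tilde\chi_u$ are i.i.d., bounded and centered. We claim that

$$\tau:=\mathbb E|g_i|^2\ge pNH/1024. \tag{3}$$

The coordinate of $g_i$ with lag $l$ is a combination of the orthonormal products $s_ks_{k'}$, $k'<k$. For each of the $N/(2H)$ blocks $k$ in the second half of the stage, some block $k'$ of the stage contains $u-l$ for $j\ge H/2$ of the times $u$ in block $k$. The corresponding coefficient has mean $\frac j8\cos(\omega_il)$ over $\phi_i$. Its second moment is therefore at least $j^2/128\ge H^2/512$. Summing over blocks and lags proves (3).

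*Step 2: Construct the sequence.* The input for predicting $y_u$ is $\chi_u=(y_{u-H},\dots,y_{u-H-p+1})$. Fix $0<\delta\le\frac12$ and set $\theta_1=0$. For $u$ in stage $i$, define

$$y_u=\theta_i^\top\chi_u+\nu_u,\qquad \theta_{i+1}=\theta_i+\alpha_i\mathbf 1\{\|\theta_i\|_1\le\delta/2\}\,g_i,\qquad\alpha_i=\frac8{N(i+i_0)}.$$

For large $i_0$, every increment has $\ell_1$ norm at most $\delta/2$, so $\|\theta_i\|_1\le\delta$ always. By induction, $|y_u|\le1$ and $|y_u-\nu_u|\le\delta$. Since $\mathbb E|\theta_i|^2\le\tau\sum_j\alpha_j^2$, we can also take $i_0$ so large that each indicator vanishes with probability at most $\delta$.

*Step 3: Compare the losses.* The forecast of $y_u$ and the term $\theta_i^\top\chi_u$ do not involve the sign of the block containing $u$. The forecaster's expected loss on $y_u$ is thus at least $\mathbb E\nu_u^2$.

Let $K$ be the number of complete stages. Compare with the expert whose last column is $\theta_{K+1}$, and put $\Delta_i=\theta_{K+1}-\theta_i$. The expected regret is at least

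$$\sum_{i\le K}\ \sum_{u\in\text{stage }i}\mathbb E\big[2\nu_u\Delta_i^\top\chi_u-(\Delta_i^\top\chi_u)^2\big]-O(1).$$

In the linear term only the increment of stage $i$ contributes. Dropping its indicator and replacing $\chi_u$ by $\chi_u^0$ costs $O(\delta\alpha_i)$. The difference $\chi_u^0-\tilde\chi_u$ is centered and independent of the noise in stage $i$. So the linear term of stage $i$ is $2\alpha_i(\tau+O(\delta))$.

In the quadratic term, products of distinct increments have mean zero. For $j>i$, the vector $g_j$ is independent of $\chi_u$. So the quadratic term of stage $i$ is at most

$$O(\alpha_i^2)+N\big(\tau/8+O(\delta)\big)\sum_{j>i}\alpha_j^2\le\alpha_i(\tau+O(\delta))+O(\alpha_i^2).$$

The expected regret is therefore at least $(8\tau/N-O(\delta))\ln n-O(1)$. Use (3) and let $\delta\to0$. ∎

### B. Lower Bound with Multiple Time Series

A second series forces the product of $p$ and the delay even when every step is scored. The example is an autoregression driven by a slowly varying input.

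**Theorem 3 (Multiple series):** For $M\ge2$, we have $\kappa(W)\ge\lambda_{\min}(W)\lfloor M^2/4\rfloor\,pH^2/9$.

*Proof:* Let $\rho=\sqrt{1-1/H}$ and let $\mathsf L$ be the lag operator. Take $\lfloor M/2\rfloor$ independent input series, each started at zero and satisfying

$$(1-\rho\mathsf L)^pw_t=(1-\rho)^ps_t$$

with independent uniform signs $s_t$. The impulse response is nonnegative and sums to one, so $|w_t|\le1$.

Stack the $p$ lags of all inputs into $\xi_t\in\mathbb R^d$, where $d=\lfloor M/2\rfloor p$. Then $\xi_{t+1}$ equals $G\xi_t$ plus independent centered noise, where $G$ is block diagonal with companion blocks and all its eigenvalues equal $\rho$. Companion systems are controllable, so the stationary covariance $\Sigma$ is positive definite. Since $G^l\to0$ and $\xi_t$ is bounded, condition (b) holds for large $l$.

The other $\lceil M/2\rceil$ series take values $\pm1$. Given the past, they are independent of each other and of the current inputs. Series $j$ has conditional mean $\rho z_{j,t-1}+\theta_j^\top\xi_t$, with $\theta_j$ near $0$. Condition (a) holds with $\sigma^2=1/H$, and (c) holds because

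$$m_{t,h}=\rho^hz_{j,t-1}+\theta_j^\top J_h\xi_t,\qquad J_h=\sum_{k<h}\rho^{h-1-k}G^k .$$

By Cauchy–Schwarz,

$$\|\Sigma^{-1/2}J_h\Sigma^{1/2}\|_F^2\ge(\operatorname{tr}J_h)^2/d=d\,h^2\rho^{2h-2}.$$

All conditional means are linear in $x_t$, so (1) applies. Give the $\theta_j$ independent priors, and apply Lemma 1 to each of these series with the other parameters fixed. By (2), each contributes at least $dH^2/9$ to the coefficient. ∎

### C. Matching Performance Bounds on Regret

Let $\gamma$ be the maximum of $\|Y\|_W^2$ over the cube $[-1,1]^{MH}$. We use four known facts.

**Proposition 1 (Round-robin VAW [2], [3], [5]):** For inputs $\xi_t\in[-1,1]^d$ computed from the past, there is a forecaster such that, for every $\Theta$,

$$\hat L_n\le\sum_{t\le n}\|\Theta^\top\xi_t-Y_t\|_W^2+H\operatorname{tr}(\Theta W\Theta^\top)+\gamma Hd\ln(1+n).$$

Indeed, VAW with scalar labels $z_t$ has regret at most $|\theta|^2+\sum_tz_t^2\,\xi_t^\top(I+\sum_{s\le t}\xi_s\xi_s^\top)^{-1}\xi_t$, and these quadratic forms sum to at most $d\ln(1+n)$. Apply this to each coordinate of $W^{1/2}Y_t$ on each residue class of rounds modulo $H$.

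Taking $\xi_t=x_t$ gives $\kappa\le pH$ in Theorem 2 and $\kappa\le\lambda_{\max}(W)M^2pH^2$ in Theorem 3. It remains to match Theorem 1.

**Lemma 2 (Aggregation [15], [5]):** Given forecasters $f^j$ with prior weights $\pi_j$, project their predictions onto the cube in $\|\cdot\|_W$. Average them by exponential weights with rate $1/(8\gamma)$, separately on each residue class modulo $H$. Then $\hat L_n\le\hat L_n(f^j)+8\gamma H\ln(1/\pi_j)$ for all $j$.

**Lemma 3 (Ridge identity [3], [16]):** For $\lambda>0$, put

$$A_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\quad \hat\Theta_t=A_t^{-1}\sum_{s\le t}x_sY_s^\top,\quad r_t=Y_t-\hat\Theta_{t-1}^\top x_t,\quad\beta_t=x_t^\top A_t^{-1}x_t,$$

with $\hat\Theta_t=0$ for $t\le0$. Then $\hat\Theta_t-\hat\Theta_{t-1}=A_t^{-1}x_tr_t^\top$ and

$$\sum_{t\le n}(1-\beta_t)\|r_t\|_W^2=\min_\Theta\big[L_n(\Theta)+\lambda\operatorname{tr}(\Theta W\Theta^\top)\big].$$

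This is the scalar identity summed over the coordinates of $W^{1/2}Y_t$.

**Lemma 4 (Levinson–Durbin and Gohberg–Semencul; see [17]):** Let $T\succ0$ be symmetric Toeplitz of size $p+1$, with trailing $p\times p$ block $T_p$. Let $\alpha$ minimize $\alpha^\top T\alpha$ among vectors with first entry one, and let $\sigma^2$ be the minimum. Then $\|\alpha\|_1\le2^p$, $\|T^{-1}\|\le(p+1)4^p/\sigma^2$, and

$$\mathcal D(\sigma^2T_p^{-1})=\alpha\alpha^\top-\tilde\alpha\tilde\alpha^\top,\qquad\text{where}\quad \mathcal D(Q)=\begin{bmatrix}Q&0\\0&0\end{bmatrix}-\begin{bmatrix}0&0\\0&Q\end{bmatrix}$$

and a tilde reverses a vector.

Our forecaster runs BRIEF alongside auxiliary forecasters that exploit structure left in the one-step residuals.

> **Algorithm 1: BRIEF with residual tests** ($M=1$)
>
> **Init:** Set $\Lambda=\ln n$ and $\lambda=\Lambda^{2/3}$. Give $f^0$ prior weight $\frac12$, and each of $f^1,\dots,f^n$ prior weight $\frac1{2n}$.
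>
> **for** $t=1,\dots,n$ **do**
> - Let $\varphi_t$ list the monomials of degree at most 3 in the last $2p+4H$ observations.
> - $f^0$ predicts $\hat\Theta_{t-H}^\top x_t$.
> - For $1\le\tau\le n$, $f^\tau$ predicts as in Proposition 1 with input $(x_t,\mathbf 1\{t\le\tau\}\varphi_t)$.
> - Combine the predictions as in Lemma 2.

For $W=\Gamma^{-1}$, the forecaster $f^0$ is BRIEF trained on completed paths with prior $\mathcal N(0,\Gamma\otimes I/\lambda)$.

**Theorem 4 (Single series, upper bound):** Let $M=1$, and suppose that for some $\delta>0$,

$$\operatorname{diag}(\delta,0,\dots,0)\preceq W\preceq\operatorname{diag}(w_1,\dots,w_H).$$

For every sequence in $[-1,1]$, every $\|\Theta\|_F\le B$ and every $n\ge3$, Algorithm 1 satisfies

$$\hat L_n-L_n(\Theta)\le\Big(\sum_{h=1}^Hw_hK_h\Big)\ln n+C(\ln n)^{2/3},\qquad K_h=p+\sqrt{2p(h-1)}+5(h-1),$$

where $C$ depends only on $p,H,W,B$.

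*Proof:* All constants below depend only on $p,H,W,B$. We may assume that $n$ is large and that $\hat L_n\ge L_n(\Theta)$.

Let $\theta$ be the first column of $\Theta$, and put $\varepsilon_t=y_t-\theta^\top x_t$ and $v_t=\sum_{s\le t}\varepsilon_s^2$. Let $F$ be the companion matrix with first row $\theta^\top$, let $b=(1,0,\dots,0)^\top\in\mathbb R^p$, and let $\psi_k=b^\top F^kb$. Then $x_{t+1}=Fx_t+b\varepsilon_t$, so for all $h\ge1$,

$$y_{t+h-1}=b^\top F^hx_t+e_{t,h},\qquad e_{t,h}=\sum_{i=0}^{h-1}\psi_{h-1-i}\,\varepsilon_{t+i}. \tag{4}$$

Write the first $H$ of these equations as $Y_t=\Phi^\top x_t+e_t$.

*Step 1: Nonnegative regret makes the residuals nearly orthogonal to the past.* The idea is related to defensive forecasting [18] and calibeating [19].

The lower bound on $W$ provides $c\in\mathbb R^H$ with $Wc=(1,0,\dots,0)^\top$. Take any polynomial $P_t=z^\top\varphi_t$, any real $\mu$ and any $\tau\le n$. The predictions $\Theta^\top x_t+\mu\mathbf 1\{t\le\tau\}P_tc$ are linear in the input of $f^\tau$, and their loss is

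$$L_n(\Theta)-2\mu\sum_{t\le\tau}\varepsilon_tP_t+\mu^2\|c\|_W^2\sum_{t\le\tau}P_t^2 .$$

By Proposition 1 and Lemma 2, $\hat L_n$ exceeds this by at most $C(\Lambda+\mu^2|z|^2)$. Using $\hat L_n\ge L_n(\Theta)$ and optimizing over $\mu$, we obtain, for all $z$ and $\tau\le n$ simultaneously,

$$\Big|\sum_{t\le\tau}\varepsilon_tP_t\Big|\le C\sqrt{\Lambda\Big(|z|^2+\sum_{t\le\tau}P_t^2\Big)}. \tag{5}$$

*Step 2: Reduce the regret to a quadratic form.* The error of $f^0$ at round $t$ is $r_t+d_t$, where

$$d_t=\sum_{k=1}^{H-1}(x_t^\top A_{t-k}^{-1}x_{t-k})\,r_{t-k}.$$

Lemmas 2 and 3 give

$$\hat L_n-L_n(\Theta)\le\sum_{t\le n}\big[\beta_t\|r_t\|_W^2+2r_t^\top Wd_t+\|d_t\|_W^2\big]+O(\lambda). \tag{6}$$

We have $\hat\Theta_t-\Phi=A_t^{-1}Z_t$ with $Z_t=\sum_{s\le t}x_se_s^\top-\lambda\Phi$. For any $z\in\mathbb R^p$ and $0\le i<H$, (5) gives

$$\sum_{s\le t}\varepsilon_{s+i}\,z^\top x_s=\sum_{u\le t}\varepsilon_u\,z^\top x_{u-i}+O(|z|)=O\big(\sqrt{\Lambda\, z^\top A_tz}\big).$$

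The term $\lambda z^\top\Phi$ obeys the same bound, so $\|A_t^{-1/2}Z_t\|=O(\sqrt\Lambda)$. Also $A_{s+k}\preceq(1+pH)A_s$ for $0\le k\le H$. Consequently

$$|r_t-e_t|\le C\sqrt{\Lambda\beta_t},\qquad|x_{s+k}^\top A_s^{-1}x_s|\le C\sqrt{\beta_s\beta_{s+k}} .$$

We have $\beta_t\le p/\lambda$ and $\sum_t\beta_t=O(\Lambda)$. Moreover,

$$\beta_t^2\le p\,x_t^\top A_t^{-2}x_t\le p\,(\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}),$$

so $\sum_t\beta_t^2=O(1/\lambda)$. These three bounds also hold, up to constants, for $\bar\beta_t=\max\{\beta_s:|s-t|\le H,\ 1\le s\le n\}$.

Replacing $r$ by $e$ in the first two terms of (6), including inside $d_t$, thus costs at most

$$C\sum_t\big(\sqrt\Lambda\,\bar\beta_t^{3/2}+\Lambda\bar\beta_t^2\big)=O(\Lambda/\sqrt\lambda)$$

by Cauchy–Schwarz. The third term sums to at most $C\sum_t\bar\beta_t^2(1+\Lambda\bar\beta_t)=O(1)$. Reindexing, at a further cost of $O(1)$, gives

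$$\hat L_n-L_n(\Theta)\le\sum_{s\le n}\operatorname{tr}(A_s^{-1}U_s)+O(\Lambda^{2/3}),\qquad U_s=\sum_{k=0}^{H-1}c_k\,(e_s^\top We_{s+k})\,x_sx_{s+k}^\top, \tag{7}$$

where $c_0=1$ and $c_k=2$ otherwise. Note that $\|U_s\|\le C\sum_{i=0}^{2H}\varepsilon_{s+i}^2$.

*Step 3: The normalized inverse design stabilizes.* Let $C_0$ be a large constant, and fix $t\le n$ with $v_t\ge C_0\Lambda$. Put

$$Q_t=v_tA_t^{-1},\qquad\eta_t=\sqrt{\Lambda/v_t},\qquad a=(1,-\theta).$$

Let $G=\lambda I+\sum_{s\le t}(y_s,x_s)(y_s,x_s)^\top$, whose trailing block is $A_t$. Define $T$ in the same way, but set the sequence to zero after time $t$ and sum through $t+p$. Then $T$ is Toeplitz and $G\preceq T\preceq G+p(p+1)I$.

Apply Lemma 4 and write $\alpha=a-(0,z)$, where $|z|=O(1)$. By (5),

$$v_t-C\Lambda\le\sum_{s\le t}(\varepsilon_s-z^\top x_s)^2\le\sigma^2\le a^\top Ta\le v_t+C\Lambda .$$

For large $C_0$, Lemma 4 then gives $T\succeq(v_t/C)I$. Since $(a-\alpha)^\top T(a-\alpha)=a^\top Ta-\sigma^2=O(\Lambda)$, we get $|a-\alpha|=O(\eta_t)$. Since $A_t=T_p+O(1)$, we get $Q_t=\sigma^2T_p^{-1}+O(\eta_t)$. Therefore

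$$Q_t=O(1),\qquad\mathcal D(Q_t)=aa^\top-\tilde a\tilde a^\top+O(\eta_t).$$

The linear map $\mathcal D$ is injective, so

$$Q_t=Q_n+O(\eta_t). \tag{8}$$

For bounded $g\in\mathbb R^p$ and $\zeta\in\mathbb R$, evaluate the quadratic form $\mathcal D(Q_t)$ at $(\theta^\top g+\zeta,\,g)$. The first $p$ entries of this vector are $Fg+b\zeta$, and its inner product with $a$ is $\zeta$. Hence

$$\|Fg+b\zeta\|_{Q_t}^2\le\|g\|_{Q_t}^2+\zeta^2+O(\eta_t). \tag{9}$$

*Step 4: Remove the cross terms.* In Steps 4 and 5 keep $t$ fixed as above, and drop it from $v,Q,\eta$. Sums over $s$ or $u$ run from $1$ to $t$. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to an additive $O(\sqrt{\Lambda v})=O(\eta v)$. We use two rules.

- Shifting the index of a bounded summand by $O(1)$ changes the sum by $O(1)$.
- By (5), $\sum_u\varepsilon_uP_u\approx0$ whenever $P_u=z^\top\varphi_u$ with $|z|=O(1)$ and $\sum_uP_u^2=O(v)$.

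Every polynomial below has degree at most 3 and looks back at most $2p+4H$ steps from the residual it multiplies.

By the first rule,

$$\sum_s\operatorname{tr}(QU_s)\approx\sum_s\sum_{|k|<H}(e_s^\top We_{s+k})\,x_s^\top Qx_{s+k}.$$

Expanding by (4) produces terms $\varepsilon_{s+i}\varepsilon_{s+k+i'}\,x_s^\top Qx_{s+k}$ with $i,i'\ge0$. If the two residuals have different indices, the later one multiplies a cubic in its own past. This cubic is bounded by a constant times the modulus of the earlier residual, so the second rule removes the term. The terms with equal indices give

$$\sum_s\operatorname{tr}(QU_s)\approx\sum_u\varepsilon_u^2\sum_{h,h'}W_{hh'}\,g_{u,h}^\top Qg_{u,h'}\le\sum_hw_h\sum_u\varepsilon_u^2\|g_{u,h}\|_Q^2, \tag{10}$$

where $g_{u,h}=\sum_{i<h}\psi_{h-1-i}\,x_{u-i}$. The inequality holds because the matrix $(g_{u,h}^\top Qg_{u,h'})_{h,h'}$ is positive semidefinite.

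Fix $h$, and put

$$V_u=\|g_{u,h}\|_Q^2,\quad\zeta_u=\sum_{i<h}\psi_{h-1-i}\,\varepsilon_{u-i},\quad N=\sum_{k<h}\psi_k^2\ge1,\quad q=p+2(h-1).$$

Expand $x_{u+k}=F^kx_u+\sum_{j<k}F^{k-1-j}b\,\varepsilon_{u+j}$. For bounded $z$ we have $\sum_u(x_u^\top Qz)^2\le v\,z^\top Qz=O(v)$. The second rule therefore gives, for $0\le k<H$,

$$\sum_ux_u^\top Qx_{u+k}\approx\operatorname{tr}\big(QF^k(A_t-\lambda I)\big)\approx v\operatorname{tr}F^k .$$

Logarithmic differentiation of the formal series $\sum_k\psi_kX^k=1/\det(I-XF)$ gives Newton's identity $k\psi_k=\sum_{j=1}^k\psi_{k-j}\operatorname{tr}F^j$. Hence

$$\sum_uV_u\approx v\sum_{k,k'<h}\psi_k\psi_{k'}\operatorname{tr}F^{|k-k'|}=v\sum_{k<h}(p+2k)\psi_k^2\le qNv. \tag{11}$$

The two rules also give $\sum_u\zeta_u^2\approx Nv$.

*Step 5: Residuals cannot concentrate where $V_u$ is large.* The sum in (10) weights $V_u$ by $\varepsilon_u^2$, and the adversary controls both. We limit this using the bound on the observations.

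Put $m=\max\{1,\lceil\sqrt{2(h-1)q}\,\rceil\}$, so that $m\le p+2H$. Let $\omega_u$ denote either $V_u$ or $\zeta_{u-1}^2$. In both cases it is a bounded nonnegative quadratic in the observations before $u$, with $\sum_u\omega_u^2=O(v)$.

For $0\le l\le m+h-2$, expand $y_{u+l}^2$ by (4). Drop the nonnegative term $(b^\top F^{l+1}x_u)^2$, and remove the cross terms by the second rule. Since $y_{u+l}^2\le1$,

$$\sum_u\omega_u\sum_{i=0}^l\psi_{l-i}^2\,\varepsilon_{u+i}^2\lesssim\sum_u\omega_uy_{u+l}^2\le\sum_u\omega_u .$$

For $1\le j\le m$, summing over $0\le l\le j+h-2$ yields

$$N\sum_u\omega_u\sum_{i<j}\varepsilon_{u+i}^2\lesssim(j+h-1)\sum_u\omega_u. \tag{12}$$

Next, $g_{u+1,h}=Fg_{u,h}+b\zeta_u$. So (9) gives, for $0\le j<m$,

$$V_{u+j}\le V_u+\sum_{i<j}\zeta_{u+i}^2+O(\eta).$$

Multiply by $N\varepsilon_{u+j}^2$ and sum over $u$ and $j$. Apply (12) to $V_u$ with window length $m$, and to $\zeta_{u+i}^2$ with window length $m-1-i$. With (11), this gives

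$$mN\sum_u\varepsilon_u^2V_u\lesssim(m+h-1)\,qNv+\sum_{j=1}^{m-1}(j+h-1)\,Nv .$$

Dividing by $mN$ and using the choice of $m$,

$$\sum_u\varepsilon_u^2V_u\lesssim\Big[q+h-1+\frac{(h-1)q}m+\frac{m-1}2\Big]v\le\Big[q+h-1+\sqrt{2(h-1)q}\Big]v\le K_hv .$$

With $K=\sum_hw_hK_h$, we conclude from (10) that

$$\sum_{s\le t}\operatorname{tr}(Q_tU_s)\le Kv_t+C\sqrt{\Lambda v_t}. \tag{13}$$

*Step 6: Sum over time.* Let $t_0$ be the first $t\le n$ with $v_t\ge C_0\Lambda$, or $n+1$ if there is none. Since $A_s\succeq\lambda I$, the terms $s<t_0$ contribute $O(\Lambda/\lambda)$ to (7). We may therefore assume $t_0\le n$.

For $s\ge t_0$, (8) lets us replace $A_s^{-1}$ by $Q_n/v_s$. The increments of $v_s$ are bounded, so the total cost is at most

$$C\sqrt\Lambda\sum_{s\ge t_0}v_s^{-3/2}\sum_{i=0}^{2H}\varepsilon_{s+i}^2=O(1).$$

Let $S_t=\sum_{s\le t}\operatorname{tr}(Q_nU_s)$. Then $|S_{t_0-1}|=O(\Lambda)$, and (8) and (13) give $S_t\le Kv_t+C\sqrt{\Lambda v_t}$ for $t\ge t_0$. Summation by parts gives

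$$\sum_{s=t_0}^n\frac{S_s-S_{s-1}}{v_s}=\frac{S_n}{v_n}-\frac{S_{t_0-1}}{v_{t_0}}+\sum_{s=t_0}^{n-1}S_s\Big(\frac1{v_s}-\frac1{v_{s+1}}\Big)\le K\Big(1+\ln\frac{v_n}{v_{t_0}}\Big)+O(1).$$

Since $v_n/v_{t_0}=O(n/\Lambda)$, this is at most $K\ln n+O(1)$ for large $n$. Substitution in (7) completes the proof. ∎

*Remarks:* The left side of (11) is the empirical counterpart of the variance term of the direct predictor in [8]–[10]. Those results assume a stochastic model. Here Step 1 extracts the required orthogonality from the regret itself, Step 3 needs neither stability nor persistent excitation, and Step 5 allows adversarial residual sizes.

## III. Evaluation of the Bounds

### A. Joint and Separate Scoring

Summing the $K_h$ gives

$$\sum_hK_h\le pH+\sqrt{pH^3}+\tfrac52H^2\le3H(p+H),$$

which completes Table I. For the ICWE, the lower and upper bounds in its last two rows are multiplied by $\lambda_{\min}(\Gamma^{-1})$ and $\lambda_{\max}(\Gamma^{-1})$, respectively. For one series and $H\le p$, Theorems 1 and 4 give

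$$\kappa(I)=pH\big(1+O(\sqrt{H/p})\big).$$

By Theorem 2, the minimax coefficients of the $H$ separate steps add up to at least $pH^2/256$. The joint problem is thus easier than the sum of its parts by a factor of order $\min\{p,H\}$.

Any positive weight on the first step produces this effect. For $H\ge2$ and $W=\operatorname{diag}(\delta,0,\dots,0,1)$, the coefficient is at least $pH/128$ at $\delta=0$, but at most $K_H+\delta p$ for every $\delta>0$. For large $p$ and $H$, it is therefore discontinuous in $W$.

### B. Use Case: Day-Ahead Prediction

Day-ahead prediction of hourly data, as in the building application of [1], has $H=24$. Table II evaluates the bounds for one series with a day and a week of lags. The entries are asymptotic coefficients, not measured errors.

TABLE II. Coefficient of $\ln n$ for $M=1$, $H=24$, $W=I$.

| $p$ | Theorem 1 (lower) | Theorem 4 (upper) | Round-robin VAW on each step, $pH(H+1)/2$ |
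|---|---|---|---|
| 24 | 300 | 2481 | 7200 |
| 168 | 3756 | 6801 | 50400 |

## IV. Conclusion

For rolling prediction of bounded series under unweighted squared error, against bounded autoregressive experts, a $\ln n$ coefficient of the order of the parameter count is achievable for a single series exactly when $H=O(p)$. With two or more series, every forecaster loses a factor of order $H$, and the round-robin reduction is optimal up to an absolute constant.

Three questions remain open. The exact single-series constant is not determined when $H$ is comparable to or larger than $p$. The dependence on $\Gamma$ is resolved only up to its condition number. Finally, Algorithm 1 uses $n$, and our bound on the constant in its remainder grows at least exponentially with $p$. We do not know whether the order $H(p+H)\ln n$ already holds for $n$ polynomial in $p$ and $H$.
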